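# Optimal Last-Iterate Rates for Stochastic Variational Inequalities with a Smooth Convex Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider variational inequalities (VIs) whose operator is the gradient of a smooth convex function on a compact convex set, as in concave potential games. A learner plays one point per round, receives one unbiased gradient of bounded variance there, and is judged by the gap function of every point it plays. We determine the best dimension-free anytime rates in this model. The expected squared gap has optimal order $t^{-4/5}$, and the expected gap has optimal order $t^{-4/9}$. For $\lambda$-strongly convex potentials with small $\lambda$, the expected squared gap has optimal asymptotic order $1/(\sqrt\lambda\,t)$. Players can attain each rate without communication, given a common random seed and bounds on the problem constants. More generally, for $0<p\le4$ the optimal exponent in $L^p$ is $\max\{4/(8+p),3/8\}$; for $p>2$ our method is centralized and loses logarithmic factors. The lower bounds cover all randomized algorithms and use dimension growing with $t$. Those for the squared gap already hold for quadratics with isotropic Gaussian noise. Without a common seed, uncoupled dynamics cannot make the expected gap decay with exponent above $1/3$ uniformly in the number of players.

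## 1. Introduction

A variational inequality asks for a point $x^*$ in a convex set $\mathcal X$ at which the gap function
$$\mathrm{Gap}(x)=\max_{x'\in\mathcal X}\langle V(x),x-x'\rangle$$
vanishes. We study *potential* operators $V=\nabla f$ with $f$ smooth and convex. They describe constrained convex minimization, concave potential games and nonatomic routing. In routing, the gap is the total latency in excess of shortest paths.

In a repeated game, the point at which feedback is collected is also the strategy being played. A last-iterate guarantee valid at all times therefore constrains every query. Optimization usually constrains only the output, and there the statistical rate $\tilde O(T^{-1/2})$ is attainable (Allen-Zhu, 2018; Foster et al., 2019).

Ito et al. (2026) studied the played iterate for monotone operators. They proved $\mathbf E[\mathrm{Gap}(x_t)^2]=O(t^{-2/5})$, and $O(1/(\lambda^2t))$ under $\lambda$-strong monotonicity. Kim & Alacaoglu (2026) improved the first bound to $O(t^{-1/2})$.

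Ito et al. also raised two questions. The first is how to prove matching lower bounds, since the argument used for bandit feedback breaks down when gradients are observed. The second is whether the mean of the gap can converge faster than its root mean square. We answer both for potential operators.

**Contributions.** Let $R_p(t)$ be the worst-case $L^p$ norm of $\mathrm{Gap}(x_t)$ over all dimensions and all instances with bounded domain, gradient, smoothness and noise variance. Our main result is that, for $0<p\le4$, the optimal decay exponent of $R_p$ is
$$\alpha(p)=\max\Big\{\frac4{8+p},\ \frac38\Big\}.\tag{1}$$
For $p\le2$ the rate is exact: $O(t^{-\alpha(p)})$ is achievable and $o(t^{-\alpha(p)})$ is not.

*Table 1.* Anytime rates at the played point. The last column gives the coordination used by the upper bound.

| Operator | Quantity | Rate | Upper bound | Lower bound | Coordination |
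|---|---|---|---|---|---|
| Monotone | $\mathbf E[\mathrm{Gap}^2]$ | $t^{-2/5}$ | Ito et al. | – | None |
| Monotone | $\mathbf E[\mathrm{Gap}^2]$ | $t^{-1/2}$ | Kim & Alacaoglu | – | None |
| $\lambda$-strongly monotone | $\mathbf E[\mathrm{Gap}^2]$ | $1/(\lambda^2t)$ | Ito et al. | – | None |
| Potential | $\mathbf E[\mathrm{Gap}^2]$ | $t^{-4/5}$ | Thm. 5.1 | Thms. 7.1, 7.3 | Common seed |
| Potential | $\mathbf E[\mathrm{Gap}]$ | $t^{-4/9}$ | Thm. 5.1 | Thm. 7.1 | Common seed |
| $\lambda$-strongly convex potential | $\mathbf E[\mathrm{Gap}^2]$ | $1/(\sqrt\lambda\,t)$ | Thm. 5.2 | Thm. 7.3 (small $\lambda$) | Common seed |
| Potential | $R_p$, $2<p\le4$ | $t^{-\alpha(p)}$ up to logs | Thm. 6.1 | Thm. 7.1 | Centralized |

The results have three further consequences.

- The statistical rate is unattainable at the played point, even for quadratics with Gaussian noise (Theorem 7.3). Since gradients of convex functions are monotone, all our lower bounds also apply to monotone VIs.
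- The mean can converge polynomially faster than the root mean square, but no algorithm is optimal for both (Corollary 7.2).
- Coordination is necessary. Uncoupled players with independent seeds cannot achieve an exponent above $1/3$ for $R_1$ (Theorem 7.5).

**Analysis overview.** Without noise, accuracy $\varepsilon$ takes about $\varepsilon^{-1/2}$ sequential gradient steps. With noise, a gradient of size $g$ becomes visible after about $g^{-2}$ plays, so each step adds a constant to $\sum_t\mathrm{Gap}(x_t)^2$. A mean-square guarantee allows this sum to reach only about $T\varepsilon^2$. Equating the two quantities gives $\varepsilon=T^{-2/5}$.

Our algorithms spend no more than this budget, and a random delay spreads the cost evenly over time. The lower bounds show that the cost is unavoidable. Under Gaussian noise, every response carries some information, so steps cannot be counted directly. We show instead that the cumulative squared gradient bounds the effective degree of the polynomial that an algorithm applies to the Hessian.

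## 2. Notation and Problem Setup

Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal X$. Constants hidden by $\lesssim$ and $O(\cdot)$ in our upper bounds depend at most on $p$.

An *instance* consists of:

- a compact convex subset $\mathcal X$ of the unit ball of $\mathbb R^d$, with $0\in\mathcal X$;
- a convex function $f$ whose gradient $V$ is $1$-Lipschitz and satisfies $\|V\|\le1$ on $\mathcal X$;
- a stochastic gradient oracle.

In round $t$ the algorithm plays $x_t\in\mathcal X$ and receives $\hat g_t$. Given the past, the law of $\hat g_t$ depends only on the point $x_t$, and
$$\mathbf E[\hat g_t\mid x_t]=V(x_t),\qquad \mathbf E[\|\hat g_t-V(x_t)\|^2\mid x_t]\le1.$$
The algorithm knows $\mathcal X$, may be randomized, and is given no horizon. Its performance is
$$R_p(t)=\sup\ \mathbf E[\mathrm{Gap}(x_t)^p]^{1/p},$$
where the supremum ranges over all dimensions and instances. We write $x^*$ for a minimizer of $f$ on $\mathcal X$, and $f^*=f(x^*)$.

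In a game, $\mathcal X$ is a product of the players' strategy sets. The dynamics are *uncoupled* if each player's action depends only on that player's past feedback and random seed. The seeds may be common or independent.

*Remark* 2.1. The normalization loses no generality for rates in $t$. Suppose the radius, smoothness, gradient norm and variance are bounded by $D,L,U,\sigma^2$, and put $M=\max\{LD,U,\sigma\}$. Our results then apply to $f(Dx)/(DM)$, and gaps are multiplied by $DM$.

## 3. Algorithms

### 3.1. Regularized Accelerated Gradient (RAG) Method

**Sweeps.** A *sweep* takes a point $c_0$ and parameters $0<\varepsilon\le\omega=4^{-J}$ and $\gamma\in[0,1/4]$. It has stages $j=0,\dots,J$, with
$$\omega_j=4^j\omega,\quad \tau_j=\tfrac12\sqrt{\omega_j},\quad \varepsilon_j=4^{-\gamma j}\varepsilon,\quad K_j=4/\tau_j,\quad B_j=\lceil\tau_j/\varepsilon_j^2\rceil.$$
Stage $j$ works on the regularized potential
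$$F_j(x)=f(x)+\sum_{i\le j}\frac{\omega_i}2\|x-c_i\|^2.$$
Starting from $u=z=c_j$, it performs $K_j$ steps of the following form, with $\tau=\tau_j$:
$$y=\frac{u+\tau z}{1+\tau},\qquad u^+=\Pi\Big(y-\frac g4\Big),\qquad z^+=\Pi\Big((1-\tau)z+\tau y-\frac g{4\tau}\Big).\tag{2}$$
To obtain $g$, play $y$ for $B_j$ rounds, average the feedback, and add the gradient of the regularizer. The final $u$ becomes $c_{j+1}$. The sweep outputs $c_{J+1}$.

**Epochs.** Fix $p\in(0,2]$ and a known strong convexity modulus $\lambda\in[0,1]$. Let $\bar\lambda$ be the largest integer power of $4$ not exceeding $\lambda/64$, with $\bar\lambda=0$ if $\lambda=0$.

RAG keeps an *incumbent* point, initially $0$. Epoch $k=0,1,\dots$ uses
$$\varepsilon=4^{-k},\qquad\omega=\max\{\varepsilon,\bar\lambda\},\qquad\gamma=p/16,\qquad T_k=\max\{n_k,\lceil\varepsilon^{-2}\omega^{-p/4}\rceil\},$$
where $n_k$ is the number of rounds in a sweep with these parameters. The epoch lasts $2T_k$ rounds:

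1. Play the incumbent for a delay drawn uniformly from $\{0,\dots,T_k-1\}$.
2. *Explore* by running one sweep from the incumbent.
3. Play the incumbent until the epoch ends, then replace it by the output.

On a product set, (2) separates across players, and the delays are the only random part of the schedule. RAG is therefore uncoupled with a common seed.

### 3.2. Adaptive Regularized Accelerated Gradient (ARAG) Method

Higher moments require leaving a bad point quickly. For a differentiable $F$, define the residual
$$r_F(x)=\|x-\Pi(x-\nabla F(x))\|.$$
In epoch $k$, ARAG sets $\varepsilon=\omega=4^{-k}$, $\gamma=0$ and $\Lambda=20(k+1)$. It uses the following subroutine.

**Test**$(F,y,B)$. For $b=1,2,4,\dots$ with $b<B$:

- Play $y$ for $288\Lambda b$ rounds and estimate $\nabla F(y)$ by the median-of-means vector $\tilde g$ of Lemma B.2.
- If $\|y-\Pi(y-\tilde g)\|\ge24/\sqrt b$, return $b$.

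If no value is returned in the loop, return $B$.

An *adaptive sweep* differs from a sweep in three ways:

- Stage $0$ has $\Lambda/\tau_0$ steps.
- A step at $y$ first computes $b=\mathrm{Test}(F_j,y,B_j)$ and then forms $g$ from $b$ fresh plays.
- The sweep is abandoned before playing $y$ if $\|\nabla F_j(y)-V(y)\|>2\sqrt\varepsilon$.

To explore, ARAG runs $\Lambda$ adaptive sweeps from the incumbent. It applies $\mathrm{Test}(f,\cdot,\varepsilon^{-2})$ to each output and selects an output with the largest returned value. If every sweep is abandoned, it keeps the incumbent.

Let $n_k$ be the maximum possible length of this exploration. Epochs are organized as before, with
$$T_k=\begin{cases}\max\{n_k,\lceil\varepsilon^{-2-p/4}\rceil\},&p\le8/3,\\ \max\{n_k,\varepsilon^{-2}\},&p>8/3.\end{cases}$$
The tests use norms of the joint feedback, so ARAG is centralized.

## 4. Analysis Framework

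### 4.1. Regularized Potentials

Each $F_j$ is $3$-smooth and $\omega_j$-strongly convex. Write $r=r_f$, $r_j=r_{F_j}$ and $\rho_j=\|\nabla F_j-V\|$. Lemma B.1 and nonexpansiveness of $\Pi$ give
$$f(x)-f^*\le\mathrm{Gap}(x)\le3r(x)\le3r_j(x)+3\rho_j(x).\tag{3}$$

### 4.2. Key Lemmas

The first lemma converts a cumulative bound into a bound at each round.

**Lemma 4.1** (Random delay). *Let $c$ be the incumbent in epoch $k$, and let $\tilde x_1,\tilde x_2,\dots$ be the plays of its exploration. Every round $t$ of the epoch satisfies*
$$\mathbf E[r(x_t)^p]\le\mathbf E[r(c)^p]+\frac1{T_k}\mathbf E\Big[\sum_ir(\tilde x_i)^p\Big].$$

*Proof.* The exploration uses only $c$ and its own feedback, whose law does not depend on time. It is thus independent of the delay. For each $i$, at most one delay places $\tilde x_i$ in round $t$. $\square$

**Lemma 4.2** (One step). *Let $F$ be $3$-smooth and $4\tau^2$-strongly convex, with $\tau\le1/2$ and minimizer $x_F$ on $\mathcal X$. Put*
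$$\Phi=F(u)-F(x_F)+2\tau^2\|z-x_F\|^2.$$
*If $\xi=g-\nabla F(y)$ has mean zero given the past, then step (2) satisfies, conditionally on the past,*
$$\mathbf E[\Phi^+]\le(1-\tau)\Phi-\tfrac1{128}r_F(y)^2+2\mathbf E\|\xi\|^2.$$

The negative residual term pays for the played points. It also absorbs noise proportional to the residual, so we may allow each step of stage $j$ to satisfy only
$$\mathbf E[\xi\mid\text{past}]=0,\qquad\mathbf E[\|\xi\|^2\mid\text{past}]\le\frac2{B_j}+\frac{r_j(y)^2}{512}.\tag{4}$$

**Lemma 4.3** (One sweep). *Assume (4). Put $\Delta_0=\mathbf E[f(c_0)-f^*]$, $e_j=\varepsilon_j^2/\omega_j$ and $\bar\varepsilon=\sum_j\varepsilon_j$.*

*(a) $\mathbf E[f(c_{J+1})-f^*]\le\Delta_0/26+\frac\omega2\mathbf E\|c_0-x^*\|^2+O(e_0)$.*

*(b) If $\Delta_0\lesssim e_0$, the sum of $\mathbf E[r_j(y)^2]$ over the steps of stage $j$ is $O(e_j)$.*

*(c) If $\Delta_0\lesssim e_0$, then $\mathbf E[\rho_j(y)^2]\lesssim\bar\varepsilon^2$ at every step of stage $j$, and $\mathbf E[r(c_{J+1})^2]\lesssim\bar\varepsilon^2$.*

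*(d) Suppose $\omega=\varepsilon$ and stage $0$ has $\Lambda/\tau_0$ steps, where $\Lambda\ge4$ and $e^{-\Lambda}\le\varepsilon$. Then the conclusions of (c) hold for every $c_0$. The sum of $\mathbf E[r_j(y)^2]$ over all steps of all stages is $O(\Delta_0+\Lambda\varepsilon)$.*

Appendix B proves Lemmas 4.2 and 4.3.

## 5. Analysis of the RAG Method

### 5.1. Anytime Convergence

**Theorem 5.1.** *For $0<p\le2$, RAG with parameter $p$ and $\lambda=0$ satisfies, for every $t\ge1$,*
$$R_p(t)\lesssim t^{-4/(8+p)}.$$

*Proof sketch.* Stage $j$ takes $O(\varepsilon_j^{-2})$ rounds, over which $r_j^2$ has expected sum $O(\omega_j^{-1/2})$. By Hölder's inequality, $r_j^p$ has expected sum $O(\varepsilon_j^{p-2}\omega_j^{-p/4})$. Our choice of $\gamma$ makes both these costs and the biases $\varepsilon_j$ geometrically summable. Lemma 4.1 then gives error $O(\varepsilon)$ throughout the epoch. Details are in Appendix C. $\square$

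### 5.2. Strongly Convex Case

**Theorem 5.2.** *If $f$ is $\lambda$-strongly convex with $0<\lambda\le1$, then RAG with $p=2$ and this $\lambda$ satisfies, for every $t\ge1$,*
$$\mathbf E[\mathrm{Gap}(x_t)^2]\lesssim\min\Big\{t^{-4/5},\ \frac1{\sqrt\lambda\,t}\Big\}.$$

The same argument applies, with $\omega$ no longer decreasing once it reaches $\bar\lambda$. Appendix C treats both theorems together.

## 6. Analysis of the ARAG Method

**Theorem 6.1.** *There is an absolute constant $C$ such that, for $2<p\le4$, ARAG with parameter $p$ satisfies, for every $t\ge1$,*
$$R_p(t)\lesssim t^{-\alpha(p)}\log^C(2t).$$

*Proof sketch.* Ignore logarithms. The test limits the time spent at $y$ to $r_j(y)^{-2}$ rounds, so fourth powers summed over rounds are bounded by squares summed over steps. The exploration thus takes $\varepsilon^{-2}$ rounds and has total fourth-power cost $\varepsilon$. Its typical residual in $L^4$ is $\varepsilon^{3/4}$.

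For $p\le8/3$ we dilute this cost by playing the incumbent. For larger $p$, dilution no longer helps, and we keep $\varepsilon^{3/4}\approx t^{-3/8}$. Details are in Appendix D. $\square$

## 7. Lower Bounds

Appendix E contains the complete proofs for this section.

### 7.1. General Moments

**Theorem 7.1.** *Every randomized algorithm, centralized or not, satisfies*
$$\limsup_{t\to\infty}t^{4/(8+p)}R_p(t)>0\quad\text{for }0<p<8/3,$$
$$\limsup_{t\to\infty}(t\log t)^{3/8}R_p(t)>0\quad\text{for }p\ge8/3.$$

*Proof sketch.* The potential hides a chain of orthogonal directions. The oracle reveals the gradient with probability $\|V(x)\|^2$ and otherwise returns zero. A revealed gradient exposes a number of new directions controlled by its norm, so small gaps force slow progress along the chain. $\square$

The same construction shows that the two most common criteria conflict.

**Corollary 7.2.** *An algorithm with $R_2(t)=O(t^{-2/5})$ has $R_1(t)=\Omega(t^{-2/5})$.*

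### 7.2. Gaussian Noise

The oracle above is heavy-tailed. For the squared gap, this is unnecessary. Let $\mathcal Q_\lambda$ consist of the instances on the unit ball with
$$f(x)=\tfrac12\langle x-x^*,H(x-x^*)\rangle,\qquad\lambda I\preceq H\preceq\tfrac12I,\qquad\|x^*\|\le\tfrac12,$$
and independent additive noise $\mathcal N(0,I/d)$. Let $R^\lambda(t)$ denote $R_2(t)$ with the supremum restricted to $\mathcal Q_\lambda$.

**Theorem 7.3.** *There is an absolute constant $c>0$ such that every randomized algorithm satisfies*
$$\limsup_{t\to\infty}t^{2/5}R^0(t)>0,\qquad\limsup_{t\to\infty}t\,R^\lambda(t)^2\ge\frac c{\sqrt\lambda}-1\quad(0<\lambda\le\tfrac14).$$

The proof compares the algorithm with noiseless polynomial methods. Define
$$M_k(\lambda)=\min_{\deg\psi\le k,\ \psi(0)=1}\ \max_{s\in[\lambda,1/2]}|s\psi(s)|.$$

**Lemma 7.4** (Gradient energy bounds degree). *Fix an algorithm, $\lambda\in[0,1/4]$ and integers $k,T\ge2$. There is a random instance in $\mathcal Q_\lambda$, of dimension polynomial in $k$ and $T$, for which the following holds with probability at least $3/4$. Writing $W=\sum_{t\le T}\|V(x_t)\|^2$,*
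$$28W+3\log_2T+2\le k\quad\Longrightarrow\quad\mathrm{Gap}(x_T)\ge\tfrac16\big(M_k(\lambda)-T^{-2}\big).$$

*Proof sketch.* After a random rotation, each run is described by a strictly lower triangular matrix of coefficients. The noise forces the Frobenius norm of a related nilpotent matrix to be $O(\sqrt W)$. Carleman's resolvent inequality then bounds the run's residual polynomial by $\sqrt T e^{O(1+W)}$ on the unit circle. Its terms beyond degree $O(W+\log T)$ are negligible on the spectrum. $\square$

### 7.3. Independent Seeds

**Theorem 7.5.** *For $\alpha>1/3$, no uncoupled dynamics with independent seeds achieve $\mathbf E[\mathrm{Gap}(x_t)]=O(t^{-\alpha})$ uniformly over all instances on product sets and all numbers of players. This holds even if each player's strategy set is an interval.*

*Proof sketch.* With many independent players, the aggregate action follows an almost deterministic path. If that path advances quickly, a hidden penalty can be placed just ahead of it. The resulting speed limit is summable when $\alpha>1/3$, so the players cannot reach the equilibrium. $\square$

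## 8. Discussion and Future Work

**Higher moments.** For $p>4$ we prove that the exponent cannot exceed $3/8$, but we do not determine it. The Gaussian lower bound matches our upper bounds only at $p=2$; the other cases use heavy-tailed noise of bounded variance.

**Scope.** The upper bounds need a potential and a feedback law that does not vary with time. The lower bounds concern the linearized gap, and do not restrict the convergence of $f(x_t)-f^*$. They also leave room for faster rates in fixed dimension. We claim no upper bound matching Theorem 7.5.

**Adaptivity.** Our schedules use known bounds on the problem constants and do not improve as the variance tends to zero. Adapting to these quantities is a natural next step. Corollary 7.2 rules out full adaptation to $p$.

## References

Alacaoglu, A. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.

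Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.

Allen-Zhu, Z. and Orecchia, L. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Byrd, R., Chin, G., Nocedal, J., and Wu, Y. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.

Carleman, T. Zur Theorie der linearen Integralgleichungen. *Mathematische Zeitschrift*, 1921.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

Chandak, S., Tamizholi, R., and Bambos, N. Last-iterate guarantees for learning in co-coercive games. arXiv:2604.19065, 2026.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

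Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

Ito, S., Tsuchiya, T., Ariu, K., and Abe, K. Last-iterate convergence of regularized gradient methods for stochastic monotone variational inequalities. *ICML*, 2026.

Ji, Y., Lan, G., and Zhu, J. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.

Kim, J.-H. and Alacaoglu, A. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257, 2026.

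Mohammadi, H., Razaviyayn, M., and Jovanović, M. Robustness of accelerated first-order algorithms for strongly convex optimization problems. *IEEE Transactions on Automatic Control*, 2021.

Nemirovski, A. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

Nesterov, Y. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

Sohrabi, M., You, J., Lacoste-Julien, S., Gorbunov, E., and Gidel, G. Accelerated and stable convergence with anchored generalized optimistic method. arXiv:2606.21528, 2026.

Zheng, T., Li, J., and So, A. M.-C. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.

## A. Related Work

Rates in this appendix refer to the unsquared gap or residual.

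**Stochastic VIs.** Ito et al. (2026) and Zheng et al. (2026) obtained the anytime rate $t^{-1/5}$ for constrained problems. The rate $t^{-1/4}$ is due to Sohrabi et al. (2026) without constraints and Kim & Alacaoglu (2026) with constraints. These methods need neither a potential nor a common seed. Kim & Alacaoglu also reach $t^{-1/2}$ with a stronger oracle that evaluates one sample at two points. Chandak et al. (2026) analyze plain stochastic gradient play in cocoercive games.

**Guarantees for the output.** Recursive regularization gives the output rate $\tilde O(T^{-1/2})$ in convex minimization (Allen-Zhu, 2018; Foster et al., 2019). The same rate is known for constrained min-max problems and VIs (Alacaoglu, 2026; Ji et al., 2026). Our sweeps use recursive regularization with the accelerated step of Nesterov (2005) and Allen-Zhu & Orecchia (2017). What we add is a schedule and analysis that control all intermediate queries at the optimal order. The adaptive batches are in the spirit of Byrd et al. (2012).

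**Bandit feedback.** Fiegel et al. (2025) found the $L^p$ exponent $1/(2+p)$, for $p\le2$, in uncoupled matrix games with bandit feedback. Their work is the closest precedent for moment-dependent rates and for timing exploration with common random bits.

**Lower-bound techniques.** Our chain is a smoothed version of the function of Nemirovski (1994); see also Guzmán & Nemirovski (2015). Its $2/3$-power progress bound parallels the ball-oracle complexity of Carmon et al. (2020). Oracles that reveal information with small probability come from Arjevani et al. (2023).

Polynomial lower bounds are classical (Nemirovski, 1992), and Chewi et al. (2023) give a reduction from adaptive algorithms to Krylov methods under random rotations. Mohammadi et al. (2021) quantify noise amplification by momentum methods. To our knowledge, Lemma 7.4, which links gradient energy to polynomial degree for arbitrary algorithms, is new.

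## B. Auxiliary Lemmas

**Lemma B.1.** *For $x\in\mathcal X$, we have $\mathrm{Gap}(x)\le3r(x)$ and $r_F(x)\le4\|x-\Pi(x-\nabla F(x)/4)\|$.*

*Proof.* Let $x^+=\Pi(x-V(x))$. The projection inequality gives, for $x'\in\mathcal X$,
$$\langle V(x),x-x'\rangle\le\langle V(x),x-x^+\rangle+\langle x-x^+,x^+-x'\rangle\le3r(x).$$
Next put $g=\nabla F(x)$, $a=x-\Pi(x-g)$ and $b=x-\Pi(x-g/4)$. The projection inequalities are $\langle g-a,a-b\rangle\ge0$ and $\langle g-4b,b-a\rangle\ge0$. Adding them gives $\|a\|^2+4\|b\|^2\le5\|a\|\|b\|$, hence $\|a\|\le4\|b\|$. $\square$

**Lemma B.2** (Median of means; cf. Hsu & Sabato, 2016). *From $288\Lambda b$ i.i.d. vectors of variance at most $1$, one can estimate their mean within $b^{-1/2}$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* Form $8\Lambda$ averages of $36b$ samples. By Chebyshev's inequality, each is within $\frac13b^{-1/2}$ of the mean with probability at least $3/4$. By Hoeffding's inequality, a strict majority are this close with probability at least $1-e^{-\Lambda}$. Return an average lying within $\frac23b^{-1/2}$ of a strict majority, or any average if there is none. Since two strict majorities intersect, the claim follows. $\square$

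**Lemma B.3** (Carleman, 1921). *A strictly lower triangular complex matrix $N$ satisfies $\|(I+N)^{-1}\|\le\exp((1+\|N\|_F^2)/2)$.*

*Proof.* Let $a_i$ be the squared singular values of $I+N$. Since $\det(I+N)=1$ and $\operatorname{tr}N=0$,
$$\sum_i(a_i-1-\log a_i)=\|N\|_F^2.$$
Every summand is nonnegative, so $-\log\min_ia_i\le1+\|N\|_F^2$. $\square$

### B.1. Proof of Lemma 4.2

Put $w=(1-\tau)z+\tau y$ and $a=u^+-y$. Then $y=(1-\tau)u+\tau w$.

The point $u^+$ minimizes $\langle g,\cdot-y\rangle+2\|\cdot-y\|^2$ over $\mathcal X$. Comparing it with $(1-\tau)u+\tau z^+$ gives
$$\langle g,a\rangle+2\|a\|^2\le(1-\tau)\langle g,u-y\rangle+\tau\langle g,z^+-y\rangle+2\tau^2\|z^+-w\|^2.$$
The point $z^+$ minimizes $\tau\langle g,\cdot\rangle+2\tau^2\|\cdot-w\|^2$. The last two terms are therefore at most
$$\tau\langle g,x_F-y\rangle+2\tau^2\|w-x_F\|^2-2\tau^2\|z^+-x_F\|^2.$$
Smoothness, convexity and strong convexity give
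$$\begin{aligned}
F(u^+)&\le F(y)+\langle g-\xi,a\rangle+\tfrac32\|a\|^2,\\
\|w-x_F\|^2&\le(1-\tau)\|z-x_F\|^2+\tau\|y-x_F\|^2,\\
F(u)&\ge F(y)+\langle\nabla F(y),u-y\rangle,\\
F(x_F)&\ge F(y)+\langle\nabla F(y),x_F-y\rangle+2\tau^2\|y-x_F\|^2.
\end{aligned}$$
Combining these inequalities yields
$$\Phi^+\le(1-\tau)\Phi+\langle\xi,(1-\tau)u+\tau x_F-y\rangle-\langle\xi,a\rangle-\tfrac12\|a\|^2.$$
The first inner product has mean zero, and the last two terms sum to at most $\|\xi\|^2-\|a\|^2/4$. By Lemma B.1, $r_F(y)\le4\|a\|+\|\xi\|$. Thus $\|a\|^2/4\ge r_F(y)^2/128-\|\xi\|^2/64$, which proves the lemma. $\square$

### B.2. Proof of Lemma 4.3

Let $x_j^*$ minimize $F_j$, and set $\Delta_{j+1}=\mathbf E[F_j(c_{j+1})-F_j(x_j^*)]$. With $F_{-1}=f$, we have $F_j\ge F_{j-1}$ with equality at $c_j$. By strong convexity, stage $j$ therefore starts with $\mathbf E\Phi\le2\Delta_j$.

Lemma 4.2 and (4) give
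$$\mathbf E\Phi^+\le(1-\tau_j)\mathbf E\Phi-\tfrac1{256}\mathbf E[r_j(y)^2]+16\tau_je_j.\tag{5}$$
Unroll and sum (5), using $K_j\tau_j=4$ and $2e^{-4}<1/27$. Throughout stage $j$ we obtain
$$\mathbf E\Phi\le2\Delta_j+16e_j,\qquad\Delta_{j+1}\le\frac{\Delta_j}{27}+16e_j,\qquad\sum_{\text{steps}}\mathbf E[r_j(y)^2]\lesssim\Delta_j+e_j.\tag{6}$$

**(a)** Use $f\le F_J$, the inequalities $F_j(x_j^*)\le F_{j-1}(c_j)$, and $F_0(x_0^*)\le f^*+\frac\omega2\|c_0-x^*\|^2$. They give
$$\mathbf E[f(c_{J+1})-f^*]\le\frac\omega2\mathbf E\|c_0-x^*\|^2+\sum_{j=1}^{J+1}\Delta_j.$$
By (6), the last sum is at most $\Delta_0/26+O(e_0)$.

**(b)** Since $e_{j+1}\ge e_j/8$, induction in (6) gives $\Delta_j\lesssim e_j$ uniformly in $j$. The claim follows from (6).

**(c)** The potential $\Phi$ bounds both $\frac{\omega_j}2\|u-x_j^*\|^2$ and $\frac{\omega_j}2\|z-x_j^*\|^2$. Hence $c_j$, $c_{j+1}$ and every query of stage $j$ lie within $L^2$ distance $O(\varepsilon_j/\omega_j)$ of $x_j^*$. For any such point $y$ and any $i\le j$,
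$$\mathbf E[\|y-c_i\|^2]^{1/2}\lesssim\sum_{l=i}^j\varepsilon_l/\omega_l\lesssim\varepsilon_i/\omega_i.$$
Multiplying by $\omega_i$ and summing gives $\mathbf E[\rho_j(y)^2]\lesssim\bar\varepsilon^2$.

Lemma 4.2 with $u=z$ and $\xi=0$ shows that $r_F(u)^2\le256(F(u)-F(x_F))$. Thus $\mathbf E[r_J(c_{J+1})^2]\lesssim e_J=\varepsilon_J^2$, and (3) gives the output bound.

**(d)** Here $e_0=\varepsilon$ and $\Delta_0\le2$, so (5) gives $\Delta_1\le4e^{-\Lambda}+16\varepsilon\lesssim e_0$. The residual sum of stage $0$ is $O(\Delta_0+\Lambda\varepsilon)$. All distances in that stage are at most $2=2\varepsilon_0/\omega_0$. The arguments for (b) and (c) now apply to the remaining stages. $\square$

## C. Deferred Proofs for the RAG Method

*Proof of Theorems 5.1 and 5.2.* Fixed batches satisfy (4).

We first check that $\Delta_0\lesssim e_0$ in every epoch. If $\omega=\varepsilon$, then $\frac\omega2\|c_0-x^*\|^2\le2e_0$. Otherwise $\omega\le\lambda/64$, and strong convexity bounds the same quantity by $(f(c_0)-f^*)/64$.

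Let $b_k$ be the value of $\Delta_0/e_0$ in epoch $k$, so that $b_0\le1$. Since $e_0$ decreases by a factor of at most $16$ between epochs, Lemma 4.3(a) gives
$$b_{k+1}\le16\big(\tfrac1{26}+\tfrac1{64}\big)b_k+O(1)\le0.9\,b_k+O(1).$$
Thus $b_k=O(1)$.

Because $\gamma=p/16>0$, we have $\bar\varepsilon\lesssim\varepsilon$. Lemma 4.3(c), applied to the preceding epoch, shows that the incumbent satisfies $\mathbf E[r(c_0)^p]\lesssim\varepsilon^p$. This bound is trivial in epoch $0$.

Since $\tau_j/\varepsilon_j^2\ge1/2$, we have $B_j\le2\tau_j/\varepsilon_j^2$. Stage $j$ therefore lasts at most $8\varepsilon_j^{-2}$ rounds. It follows that $n_k\lesssim\varepsilon^{-2}\omega^{-p/8}$ and $T_k\asymp\varepsilon^{-2}\omega^{-p/4}$.

By Lemma 4.3(b), the expected sum of $r_j^2$ over the rounds of stage $j$ is $O(B_je_j)=O(\omega_j^{-1/2})$. Hölder's inequality bounds the expected sum of $r_j^p$ by a constant times
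$$\varepsilon_j^{p-2}\omega_j^{-p/4}\le4^{-jp/8}\,\varepsilon^{p-2}\omega^{-p/4}.$$
By Lemma 4.3(c), the terms $\rho_j^p$ contribute $O(n_k\varepsilon^p)$ in total. The expected sum of $r^p$ over the sweep is thus $O(T_k\varepsilon^p)$.

Lemma 4.1 and (3) now give $\mathbf E[\mathrm{Gap}(x_t)^p]\lesssim\varepsilon^p$ throughout epoch $k$. Epoch lengths grow geometrically, so $t\lesssim\varepsilon^{-2}\omega^{-p/4}$.

Using $\omega\ge\varepsilon$ gives $\varepsilon\lesssim t^{-4/(8+p)}$. For $p=2$, using $\omega\ge\lambda/256$ also gives $\varepsilon^2\lesssim1/(\sqrt\lambda\,t)$. $\square$

## D. Deferred Proofs for the ARAG Method

*Proof of Theorem 6.1.* We may assume that $k$ exceeds an absolute constant, since earlier epochs affect only the constants.

**The test.** Every call has $B\le\varepsilon^{-2}$. By Lemma B.2, all estimates in a call are accurate except with probability $4ke^{-\Lambda}\le\varepsilon^{10}$. When they are accurate, the returned value $b$ satisfies
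$$r_F(y)\le36/\sqrt b,\qquad\text{and}\qquad b=B\ \text{ or }\ r_F(y)\ge23/\sqrt b.\tag{7}$$
The second assertion follows from the stopping rule. The first is trivial for $b=1$. For $b>1$, the loop continued at some $b'\ge b/2$, so $r_F(y)\le25/\sqrt{b'}$.

A call returning $b$ always takes $O(\Lambda b)$ rounds. Hence $n_k\lesssim\Lambda^3\varepsilon^{-2}$.

The fresh batch is unbiased, with conditional variance at most
$$\mathbf E[1/b]\le1/B_j+r_j(y)^2/529+\varepsilon^{10}.$$
Thus (4) holds. We apply Lemma 4.3(d), with $\bar\varepsilon\le\Lambda\varepsilon$, to the sweep continued without abandonment. The actual sweep is a prefix of it.

**The next incumbent.** Condition on the current incumbent. A sweep has $O(\Lambda\varepsilon^{-1/2})$ steps, each with $\mathbf E[\rho_j^2]\lesssim\Lambda^2\varepsilon^2$. By Markov's inequality and a union bound, it is abandoned with probability $O(\Lambda^3\sqrt\varepsilon)\le1/4$.

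Each sweep therefore produces a point of residual $O(\Lambda\varepsilon)$ with probability at least $1/2$. The sweeps are conditionally independent, so one of them succeeds except with probability $2^{-\Lambda}\le\varepsilon^{10}$.

If the final tests are accurate, (7) shows that a successful output receives a value $b\gtrsim(\Lambda\varepsilon)^{-2}$. By (7) again, the selected output has residual $O(\Lambda\varepsilon)$. The total failure probability is $O(\Lambda\varepsilon^{10})$, and $r\le1$. Consequently, in every epoch the incumbent satisfies
$$\mathbf E[r(c_0)^4]^{1/4}\lesssim\Lambda\varepsilon,\qquad\Delta_0\lesssim\Lambda\varepsilon.\tag{8}$$

**The exploration cost.** Consider a step with an accurate test. By (7) and the abandonment rule, its contribution to $\sum_ir(\tilde x_i)^4$ is at most a constant times
$$\Lambda b\,(r_j^4+\rho_j^4)\lesssim\Lambda r_j^2+\Lambda B_j\varepsilon\rho_j^2.$$
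The values $B_j$ sum to $O(\Lambda\varepsilon^{-2})$ over the steps. By Lemma 4.3(d) and (8), the expected contribution of one sweep is $O(\Lambda^4\varepsilon)$.

An accurate final test at $c$ costs $O(\Lambda r(c)^2)$, whose expectation is $O(\Lambda^3\varepsilon^2)$. Inaccurate calls, together with their batches, contribute $O(\Lambda^3\varepsilon^8)$ in expectation. Altogether, $\mathbf E\sum_ir(\tilde x_i)^4\lesssim\Lambda^5\varepsilon$.

Hölder's inequality now gives
$$\mathbf E\sum_ir(\tilde x_i)^p\lesssim n_k^{1-p/4}(\Lambda^5\varepsilon)^{p/4}\lesssim\Lambda^5\varepsilon^{3p/4-2}.$$
Apply Lemma 4.1 with (8).

- For $p\le8/3$, the $L^p$ gap is at most $\Lambda^{O(1)}\varepsilon$, while $t\le\Lambda^{O(1)}\varepsilon^{-2-p/4}$.
- For $p>8/3$, it is at most $\Lambda^{O(1)}\varepsilon^{3/4}$, while $t\le\Lambda^{O(1)}\varepsilon^{-2}$.

Since $\Lambda\lesssim\log(2t)$, the theorem follows. $\square$

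## E. Proofs for the Lower Bounds

In Sections E.1–E.3, $\mathcal X$ is the unit ball and $\|x^*\|\le1/2$. Since $\langle V(x),x-x^*\rangle\ge0$,
$$\mathrm{Gap}(x)=\langle V(x),x\rangle+\|V(x)\|\ge\tfrac12\|V(x)\|.\tag{9}$$
Worst-case guarantees remain valid after averaging over a random instance.

### E.1. Proofs of Theorem 7.1 and Corollary 7.2

**The instance.** Fix $n\ge4$ and a horizon $T$. Set $\beta=n^{-3/2}/4$ and $b_j=\beta(2n-j)$, and choose $h\in\{\beta,\beta\sqrt n\}$. For uniformly random orthonormal vectors $v_1,\dots,v_n$, define
$$f(x)=\max_{\theta\ge0,\ \|\theta\|_1\le h}\Big\{\sum_{j=1}^n\theta_j\big(b_j-\langle v_j,x\rangle\big)-\tfrac12\|\theta\|^2\Big\}.$$
This function is convex, $1$-smooth and nonnegative. It vanishes at $x^*=\sum_jb_jv_j$, which has norm at most $1/2$.

Its gradient is $V(x)=-\sum_j\theta_jv_j$, where the maximizer has the form
$$\theta_j=\big(b_j-\langle v_j,x\rangle-\nu\big)_+.$$
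Here $\nu\ge0$, and $\nu=0$ unless $\|\theta\|_1=h$. In particular $\|V\|\le h\le1$.

The oracle returns $V(x)/\|V(x)\|^2$ with probability $\|V(x)\|^2$, and zero otherwise. It is unbiased and has second moment at most $1$.

**Unrevealed directions.** Let $\kappa_t$ be the largest index $j$ with $\theta_j>0$ in a nonzero response before round $t$, or $0$ if there is none. Define the event
$$\mathcal E_t=\{|\langle v_j,x_t\rangle|\le\beta/4\text{ for all }j>\kappa_t\}.$$

Fix the algorithm's seed. A *pattern* specifies, for every $t\le T$, whether the response is nonzero and the value of $\kappa_{t+1}$. There are at most $(2n+2)^T$ patterns.

A maximizer supported on the first $\kappa$ indices can be computed from $x,v_1,\dots,v_\kappa$ alone. For a fixed pattern, we can therefore simulate the algorithm so that its $t$-th query depends only on $v_1,\dots,v_{\kappa_t}$. For the realized pattern, the simulation is the actual run.

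Concentration on the sphere and a union bound over patterns give
$$\Pr[\text{some }\mathcal E_t\text{ fails}]\le(2n+2)^T\cdot2nT\,e^{-(d-n)\beta^2/32}\le\tfrac14$$
for $d$ polynomial in $n$ and $T$.

**Progress.** Suppose $\mathcal E_t$ holds and $\kappa_t<n$. Then $b_n-\langle v_n,x_t\rangle\ge\beta n/2\ge h$, which forces $\|\theta\|_1=h$. Hence
$$\|V(x_t)\|\ge h/\sqrt n.\tag{10}$$

For $j>\kappa_t$, the numbers $b_j-\langle v_j,x_t\rangle$ decrease by at least $\beta/2$ per index. The new active indices are thus $\kappa_t+1,\dots,\kappa_t+m$ for some $m$, and $\theta_{\kappa_t+m-i}\ge i\beta/2$ for $0\le i<m$. Summing these values and their squares gives
$$m\le1+2\sqrt{h/\beta},\qquad m\le1+3\big(\|V(x_t)\|/\beta\big)^{2/3}.$$
Together with (10), this shows $m/n\le\mu_t$, where
$$\mu_t=\begin{cases}3/n,&h=\beta,\\12\min\{n^{-3/4},\|V(x_t)\|^{2/3}\},&h=\beta\sqrt n.\end{cases}$$
Progress requires a nonzero response. Markov's inequality for $\kappa_T$, followed by (9) and (10), yields
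$$\Pr\Big[\mathrm{Gap}(x_T)\ge\frac h{2\sqrt n}\Big]\ge\frac34-Z,\qquad Z=\sum_{t<T}\mathbf E\big[\|V(x_t)\|^2\mu_t\big].\tag{11}$$

**Choice of parameters.** Suppose the relevant limsup in Theorem 7.1 is zero, and let $n\to\infty$. For $p<8/3$ we have $p\alpha(p)<1$, so (9) gives
$$\sum_{t<T}\mathbf E\|V(x_t)\|^p=o\big(T^{1-p\alpha(p)}\big).$$

*Case $p\le2$.* Take $h=\beta$ and $T=\lceil n^{4+p/2}\rceil$. Since $\|V\|\le\beta$,
$$Z\le3n^{-1}\beta^{2-p}\cdot o(Tn^{-2p})=o(1).$$

*Case $2<p<8/3$.* Take $h=\beta\sqrt n$ and $T=\lceil n^{3+3p/8}\rceil$. Bounding the minimum by a weighted geometric mean gives $\mu_t\le12n^{-3+9p/8}\|V(x_t)\|^{p-2}$. Thus
$$Z\le12n^{-3+9p/8}\cdot o(Tn^{-3p/2})=o(1).$$

*Case $p\ge8/3$.* Take $h=\beta\sqrt n$ and $T=n^4$. Use the first term of the minimum for $t\le\sqrt n$ and the second afterwards. Since $R_{8/3}\le R_p$,
$$Z\le12n^{-1/4}+o\Big(\sum_{\sqrt n<t<n^4}\frac1{t\log t}\Big)=o(1).$$

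In every case $h/(2\sqrt n)\ge T^{-\alpha(p)}/8$. So (11) gives $R_p(T)\gtrsim T^{-\alpha(p)}$, a contradiction. This proves Theorem 7.1.

For Corollary 7.2, the hypothesis gives $\sum_{t<T}\mathbf E\|V(x_t)\|^2=O(T^{1/5})$. Take $h=\beta$ and $n=\lceil CT^{1/5}\rceil$, with $C$ large enough that $Z\le1/4$. Then (11) gives $R_1(T)\ge n^{-2}/16$. $\square$

### E.2. Proof of Lemma 7.4

**The instance.** The integral $\int s^2\psi(s)^2\,d\nu$ is convex in $\psi$ and linear in the probability measure $\nu$ on $[\lambda,1/2]$. By the minimax theorem and Carathéodory's theorem, there are points $s_1,\dots,s_n\in[\lambda,1/2]$ and probability weights $\nu_i$, with $n\le2k+2$, such that
$$\sum_i\nu_is_i^2\psi(s_i)^2\ge M_k(\lambda)^2\quad\text{whenever }\deg\psi\le k,\ \psi(0)=1.\tag{12}$$

Split $\mathbb R^d$ into orthogonal subspaces with projections $P_0,\dots,P_n$. Let $P_0$ have rank $d/2$ and the others rank $d/(2n)$. Put $s_0=1/2$ and $H=\sum_is_iP_i$. Choose $x^*$ with $P_0x^*=0$ and $\|P_ix^*\|^2=\nu_i/4$ for $i\ge1$.

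The algorithm faces $f(Q^\top x)$, where $Q$ is Haar orthogonal. Write $\tilde x_t=Q^\top x_t$ and
$$\tilde g_t=Q^\top\hat g_t=H(\tilde x_t-x^*)+\xi_t.$$

**A linear representation of the run.** We generate $Q$ gradually. Maintain a subspace $\mathcal U$ on which $Q^\top$ is fixed, and its image $\mathcal U'$. Conditionally on everything generated, the rest of $Q^\top$ is a uniform isometry between their orthogonal complements. Round $t$ has two steps, and both subspaces are enlarged after each.

1. Choose a unit vector $v\perp\mathcal U$ with $x_t\in\mathcal U+\mathbb Rv$. Let $Q^\top v$ be the normalized projection of a fresh $\zeta_t\sim\mathcal N(0,I/d)$ onto $\mathcal U'^\perp$. This determines $\tilde x_t$.
2. Draw a fresh $\xi_t\sim\mathcal N(0,I/d)$. Take the unit direction of the component of $\tilde g_t$ orthogonal to $\mathcal U'$, and sample its $Q$-image uniformly from the unit sphere of $\mathcal U^\perp$. Return $Q\tilde g_t$.

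Conditionally on all the $\xi_t$, the completed $Q$ is Haar. This procedure therefore has the law of the actual interaction.

By construction, $\tilde x_t$ lies in the span of $\tilde g_1,\dots,\tilde g_{t-1},\zeta_1,\dots,\zeta_t$. There are thus random $T\times T$ matrices $A$ and $C$, with $A$ strictly lower triangular, such that
$$\tilde x_t=-\sum_lA_{tl}\tilde g_l+\sum_lC_{tl}\zeta_l.$$
Define $S(s)=(I+sA)^{-1}$ and $\phi(s)=(S(s)\mathbf 1)_T$. Since $A$ is nilpotent, $\phi$ is a real polynomial with $\phi(0)=1$. Solving the recursion in each subspace gives
$$P_i(\tilde x_t-x^*)=-(S(s_i)\mathbf 1)_tP_ix^*-\sum_l(S(s_i)A)_{tl}P_i\xi_l+\sum_l(S(s_i)C)_{tl}P_i\zeta_l.\tag{13}$$

**An event covering all coefficients.** For $d$ polynomial in $n$ and $T$, the following both hold with probability at least $3/4$:

- The Gram matrix of the $2T$ vectors $P_0\xi_l,P_0\zeta_l$ is at least $I/4$.
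- For each $i\ge1$, the squared distance from $P_ix^*$ to the span of the vectors $P_i\xi_l,P_i\zeta_l$ is at least $\|P_ix^*\|^2/2$.

Indeed, the Gram matrix has mean $I/2$ and entries of variance $O(1/d)$. Each span is uniformly random and captures an expected fraction $4Tn/d$ of $\|P_ix^*\|^2$. Markov's inequality gives both claims.

This event does not refer to $A$ or $C$, so their dependence on the noise is irrelevant. The rest of the proof is deterministic on the event.

Put $N=\frac12S(\frac12)A=I-S(\frac12)$. Equation (13), used first for $i=0$ and then for $i\ge1$, gives
$$\|N\|_F^2\le4W,\qquad\|V(x_T)\|^2\ge\tfrac18\sum_{i\ge1}\nu_is_i^2\phi(s_i)^2.\tag{14}$$

**Reducing the degree.** We have $I+sA=(I+\frac12A)(I+(2s-1)N)$, and hence
$$S(s)=\big(I+(2s-1)N\big)^{-1}(I-N).$$
For complex $s$ with $|s|=1$, Lemma B.3 and (14) give
$$|\phi(s)|\le\sqrt T\,e^{1/2+18W}(1+2\sqrt W)\le4\sqrt T\,e^{19W}.$$
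By Cauchy's estimate, every coefficient of $\phi$ obeys the same bound.

Let $\psi$ be the truncation of $\phi$ at degree $k$. If $k\ge28W+3\log_2T+2$, then on $[0,1/2]$,
$$|\phi-\psi|\le4\sqrt T\,e^{19W}2^{-k}\le T^{-2}.$$
Now (12) and (14) imply $\|V(x_T)\|\ge(M_k(\lambda)-T^{-2})/3$. Apply (9). $\square$

### E.3. Proof of Theorem 7.3

**Convex case.** The Markov brothers' inequality states that a polynomial $q$ of degree $l$ satisfies $\max|q'|\le4l^2\max|q|$ on $[0,1/2]$. Applied to $q(s)=s\psi(s)$, it gives $M_k(0)\ge1/(4(k+1)^2)$.

Suppose $R^0(t)=o(t^{-2/5})$. By (9), $\mathbf EW=o(T^{1/5})$. With $k=\lceil T^{1/5}\rceil$, the premise in Lemma 7.4 holds with probability tending to one. For large $T$, we get $\mathrm{Gap}(x_T)\gtrsim T^{-2/5}$ with probability at least $1/2$, a contradiction.

**Strongly convex case.** Among polynomials of degree at most $k$ bounded by one on $[-1,1]$, the Chebyshev polynomial has the largest absolute value at every real point outside that interval. For $0<\lambda\le1/4$, this gives
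$$M_k(\lambda)\ge\lambda\Big(\frac{1-\sqrt{2\lambda}}{1+\sqrt{2\lambda}}\Big)^k\ge\lambda e^{-4k\sqrt\lambda}.$$

Suppose $a=\limsup_t tR^\lambda(t)^2$ is finite. Then $\mathbf EW\le(4a+o(1))\log T$. Choose $k=\lceil C(a+1)\log T\rceil$ with a sufficiently large absolute constant $C$.

For large $T$, Markov's inequality and Lemma 7.4 show that, with probability at least $1/2$,
$$6\,\mathrm{Gap}(x_T)\ge\lambda e^{-2}\,T^{-4C(a+1)\sqrt\lambda}-T^{-2}.$$
Since $R^\lambda(T)=O(T^{-1/2})$, we must have $4C(a+1)\sqrt\lambda\ge1/2$. $\square$

### E.4. Proof of Theorem 7.5

Suppose $\mathbf E[\mathrm{Gap}(x_t)]\le at^{-\alpha}$ for all $t$ and all product instances. We may assume $a\ge1$ and $1/3<\alpha<1/2$. For small $\varepsilon>0$, set
$$t_0=\lfloor1/(32\varepsilon^2)\rfloor,\qquad T=\lceil(2a/\varepsilon)^{1/\alpha}\rceil.$$
Then $t_0<T$ and $\varepsilon\le4aT^{-\alpha}$.

**The instances.** Give each of $d$ players the interval $[-d^{-1/2},d^{-1/2}]$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$, and write $s=\langle v,x\rangle$. For $w\in[1/4,1]$, let
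$$f_w(x)=-\varepsilon s+\tfrac12h^2,\qquad h=(s-w)_+.$$
The oracle returns $-\varepsilon v+\xi$, with $\xi\sim\mathcal N(0,I/(2d))$. Independently, with probability $q=\min\{1,2h^2\}$, it adds the *penalty signal* $hv/q$. It is unbiased and has variance at most $1$.

The *reference run* uses $w=1$. It has no penalty signals, and its gap is $\varepsilon(1-s)$. A run on $f_w$ can be coupled to agree with it until the first signal. On $f_w$, the gap is at least $s-w-\varepsilon$.

**The reference run.** Let $\bar s_t=\mathbf E[s_t]$. The assumed guarantee gives $\bar s_T\ge1/2$.

The laws of one player's first $t$ observations under the two signs of $v_i$ have Kullback–Leibler divergence $4t\varepsilon^2$. Pinsker's inequality gives $\bar s_t\le\varepsilon\sqrt{2t}\le1/4$ for $t\le t_0$.

The terms $v_ix_{i,t}$ are independent across players and bounded by $1/d$, so $\operatorname{Var}(s_t)\le1/d$. Put $\delta=1/(4T)$. For large $d$, with probability at least $3/4$,
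$$|s_t-\bar s_t|\le\delta\quad\text{for all }t\le2T.\tag{15}$$

**A speed limit.** Let $m_t=\max\{1/4,\bar s_1,\dots,\bar s_t\}$. For $t_0\le t\le T$, put
$$\eta=8at^{-\alpha},\qquad\ell=\lfloor1/(64\eta^2)\rfloor.$$
For small $\varepsilon$ we have $1\le\ell\le t$. We claim that
$$m_{t+\ell}\le m_t+\eta.\tag{16}$$

Otherwise, let $t'\in(t,t+\ell]$ be the first time with $\bar s_{t'}>m_t+\eta$, and consider $w=m_t$. Given a reference run satisfying (15), the probability of a signal before round $t'$ is at most
$$2t\delta^2+2\ell(2\eta)^2\le1/4.$$
So with probability at least $1/2$, the gap on $f_w$ in round $t'$ is at least $\eta-\delta-\varepsilon\ge3at^{-\alpha}$. This contradicts the guarantee and proves (16).

Finally, $\eta\lesssim a^3\sum_{t<i\le t+\ell}i^{-3\alpha}$. Applying (16) to consecutive intervals starting at $t_0$ gives
$$\tfrac14\le m_T-m_{t_0}\lesssim a^3\sum_{i>t_0}i^{-3\alpha}.$$
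Since $3\alpha>1$, the right side tends to zero as $\varepsilon\to0$, a contradiction. $\square$
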